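# A Short Proof of Asymptotic Disagreement under Approximate Certainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Acemoglu, Chernozhukov and Yildiz (2006) study two Bayesians who observe the same signals but are unsure how the signals depend on the state. Their main theorem determines when the two come to agree as this uncertainty vanishes. It concerns two states, binary signals, and beliefs obtained by rescaling a positive, continuous, symmetric and eventually decreasing density whose tail ratios converge. This paper gives a short, self-contained proof under the same hypotheses. A change-of-measure identity replaces the tail estimates, and the agreement and disagreement statements follow together from one explicit limit. A separate argument shows that the theorem's uniform convergence hypothesis is redundant. The proof extends to finitely many states and signals, for positive continuous densities that concentrate at distinct points and whose ratios converge near those points. This gives the original multi-state theorem when its determining density is integrable along the hyperplane parallel to the simplex. An example shows that this condition cannot simply be omitted.

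**Keywords:** asymptotic disagreement, Bayesian learning, change of measure, regular variation.

**JEL Classification:** C11, D83.

## 1 Introduction

Shared evidence is often expected to reconcile people who begin with different opinions. For forecasts of future observations, Blackwell and Dubins (1962) justify this expectation under absolute continuity. Acemoglu, Chernozhukov and Yildiz (2006), henceforth ACY, show that opinions about an underlying state behave differently when the reliability of the evidence is also unknown. With two states, binary signals, and positive continuous densities over reliability, they reach two central conclusions.

1. Neither individual learns the state. If they have the same beliefs about reliability and different priors on the state, their disagreement persists (their Theorem 3).
2. Let the beliefs about reliability be rescaled copies of one suitably regular density. As the scale shrinks, disagreement vanishes exactly when a certain tail ratio of that density tends to zero (their Theorem 5).

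I take the second result to be the main theorem, and I prove both at full strength.

ACY's proof of the main theorem starts from a formula for limiting posteriors, obtained from Doob's consistency theorem. It confines the signal frequency to a shrinking interval, bounds the density from below on that interval and from above on its mirror image, and matches these bounds with bounds for the other individual. The disagreement case calls for a second argument of the same kind. The multi-state version repeats the construction with two further lemmas.

None of these density estimates is needed. In state $A$, the expectation of the likelihood ratio of $B$ to $A$ over an event *equals* the probability of that event in state $B$. Apply this to the event that most signals favor $A$. A confident individual regards it as nearly certain in state $A$ and nearly impossible in state $B$, so her likelihood ratio is small with high probability in state $A$. She also expects a nearly deterministic frequency, so the other individual's likelihood ratio can simply be evaluated there. Given the state, the gap between the posteriors therefore converges in probability to an explicit constant. The theorem says when that constant is zero.

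The model, the posterior formula and the characterization are due to ACY, and I use uniform convergence for the same purpose as they do. The tools are classical. The concentration of the beta distribution, which replaces Doob's theorem, goes back to Laplace and is used here in the manner of Bernstein (1912). Controlling a posterior by a test and a change of measure is the idea behind Schwartz's (1965) consistency theorem. The evaluation step is an elementary case of the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11). Proposition 1 adapts the standard argument for monotone regularly varying functions (Feller, 1971, Section VIII.8). None of these results is assumed below.

The closest later work is the published version, Acemoglu, Chernozhukov and Yildiz (2016), whose characterization also assumes uniform convergence. My theorem references and comparisons of proofs are to the 2006 text. Liang (2022, Section 7.1) presents ACY's example of fragile agreement. Andrews, Barnhard and Carlson (2026) find a related role for heavy tails in priors on misspecification.

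Section 2 proves the two-state results. Section 3 treats more states and signals, and Section 4 concludes. The Appendix contains a counterexample concerning the hypotheses of the multi-state theorem.

## 2 The Two-State Model

### 2.1 Environment

The state is $\theta\in\{A,B\}$, and individuals $i=1,2$ see the same signals $s_1,s_2,\ldots\in\{a,b\}$. Individual $i$ gives state $A$ prior probability $\pi^i\in(0,1)$. She believes that, in state $\theta$, a reliability $p_\theta$ is drawn from a density $f^i_\theta$. The signals are then independent, and each matches the state with probability $p_\theta$. Write $\Pr^i$ and $\mathbb E^i$ for her probability and expectation.

**Assumption 1** *Each $f^i_\theta$ is continuous and strictly positive on $[0,1]$.*

Let $r_n$ count the $a$'s among the first $n$ signals. By the strong law of large numbers, $\rho=\lim r_n/n$ exists almost surely for both individuals. It equals $p_A$ in state $A$ and $1-p_B$ in state $B$. By Bayes' rule, the posterior probability of $A$ is

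$$
\phi^i_n=\frac{\pi^i}{\pi^i+(1-\pi^i)\ell^i_n},
\qquad
\ell^i_n=\frac{\int_0^1p^{r_n}(1-p)^{n-r_n}f^i_B(1-p)\,dp}{\int_0^1p^{r_n}(1-p)^{n-r_n}f^i_A(p)\,dp}.
\tag{1}
$$

Define the likelihood ratio at frequency $p$ by $R^i(p)=f^i_B(1-p)/f^i_A(p)$.

### 2.2 Failure of Learning and Agreement

The first result is ACY's Theorem 3, with bounds that hold after every finite history.

**Theorem 1** *Under Assumption 1, there is $c>0$ such that, for every $n$ and every signal sequence:*

1. *$1-\phi^i_n\ge c(1-\pi^i)$ for $i=1,2$;*
2. *$|\phi^1_n-\phi^2_n|\ge c|\pi^1-\pi^2|$, provided $f^1_\theta=f^2_\theta$ for both $\theta$.*

*Both posteriors converge almost surely under each $\Pr^i$. Their limits are thus below one, and in case 2 they differ whenever $\pi^1\ne\pi^2$.*

Convergence comes from the following lemma, which is also the only preliminary to the main theorem.

**Lemma 1** *Under Assumption 1, on every signal sequence with $r_n/n\to\rho$,*

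$$
\phi^i_n\longrightarrow\phi^i_\infty(\rho)=\frac{\pi^i}{\pi^i+(1-\pi^i)R^i(\rho)}.
\tag{2}
$$

**Proof.** Let $X_n$ have the beta density proportional to $p^{r_n}(1-p)^{n-r_n}$. Its mean $(r_n+1)/(n+2)$ tends to $\rho$ and its variance is at most $1/(n+3)$, so $X_n\to\rho$ in probability. The densities are bounded, continuous and positive, so $\ell^i_n=\mathbb E f^i_B(1-X_n)/\mathbb E f^i_A(X_n)\to R^i(\rho)$. ■

**Proof of Theorem 1.** By compactness, there is $c\in(0,1]$ with $c\le R^i\le1/c$ on $[0,1]$ for both $i$. Comparing the integrands in (1) gives $c\le\ell\le1/c$ for $\ell=\ell^i_n$. The denominator of $\phi^i_n$ is at most $\max\{1,\ell\}$, so

$$
1-\phi^i_n\ge\frac{(1-\pi^i)\ell}{\max\{1,\ell\}}\ge c(1-\pi^i).
$$

In case 2 the individuals share the same $\ell$, and subtraction gives

$$
|\phi^1_n-\phi^2_n|\ge\frac{|\pi^1-\pi^2|\,\ell}{\max\{1,\ell\}^2}\ge c|\pi^1-\pi^2|.
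$$

Lemma 1 gives the convergence. ■

### 2.3 Agreement as Uncertainty Vanishes

Fix $\hat p^1,\hat p^2\in(1/2,1]$ and a positive continuous probability density $f$ on $\mathbb R$. For $m=1,2,\ldots$, let individual $i$ use in both states the density

$$
f^i_m(p)\propto f\big(m(p-\hat p^i)\big),\qquad p\in[0,1].
$$

Put $\hat x=\hat p^1+\hat p^2-1$ and $\hat y=|\hat p^1-\hat p^2|$, so that $\hat x>\hat y\ge0$. ACY's hypotheses are as follows.

- **(i)** $f(-x)=f(x)$ for all $x$.
- **(ii)** $f$ is nonincreasing on some half-line $[\bar x,\infty)$.
- **(iii)** $\tilde R(x,y)=\lim_{m\to\infty}f(mx)/f(my)$ exists in $[0,\infty]$ for all $x,y\ge0$.
- **(iv)** This convergence is uniform on a neighborhood of $(\hat x,\hat y)$ in $\mathbb R^2_+$.

Given (i), positivity and continuity of $f$ amount to imposing Assumption 1 for every $m$, as ACY do. Integrability and (ii) imply $f(x)\to0$ as $x\to\infty$. Since $\hat x>\hat y$, it follows that

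$$
R^*:=\tilde R(\hat x,\hat y)\in[0,1].
$$

A subscript $m$ marks the objects of the $m$th model. The asymptotic disagreement at frequency $p$ is $D_m(p)=|\phi^1_{\infty,m}(p)-\phi^2_{\infty,m}(p)|$. Finally, set

$$
d(\pi)=\frac{(1-\pi)R^*}{\pi+(1-\pi)R^*},\qquad 0<\pi<1.
$$

This number is zero exactly when $R^*=0$. Parts 1–3 of the next theorem are ACY's Theorem 5.

**Theorem 2** *Assume (i)–(iv), and let $\{i,j\}=\{1,2\}$. As $m\to\infty$, $D_m(\rho)$ converges in probability to $d(\pi^j)$ under $\Pr^i_m(\cdot\mid A)$ and to $d(1-\pi^j)$ under $\Pr^i_m(\cdot\mid B)$. Moreover:*

1. *$D_m(\hat p^i)\to0$ if and only if $R^*=0$.*
2. *If $R^*=0$, then $\Pr^i_m(D_m(\rho)>\epsilon)\to0$ for every $\epsilon>0$ and both $i$.*
3. *If $R^*\ne0$, then there is $\epsilon>0$ such that $\Pr^i_m(D_m(\rho)>\epsilon)\to1$ for both $i$.*

**Proof.** Work under $\Pr^i_m(\cdot\mid A)$, where $\rho$ has density $f^i_m$. Then $\rho\to\hat p^i$ in probability, because the substitution $z=m(p-\hat p^i)$ gives, for every $\eta>0$,

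$$
\Pr\nolimits^i_m\big(|\rho-\hat p^i|>\eta\mid A\big)\le\frac{\int_{|z|>m\eta}f(z)\,dz}{\int_{-1/2}^0f(z)\,dz}\longrightarrow0.
$$

In particular, $e_m=\Pr^i_m(\rho\le1/2\mid A)\to0$.

*Individual $i$.* The density of $\rho$ cancels the denominator of $R^i_m$:

$$
\mathbb E^i_m\big[R^i_m(\rho)\,\mathbf 1_{\{\rho>1/2\}}\mid A\big]=\int_{1/2}^1f^i_m(1-p)\,dp=e_m.
\tag{3}
$$

By Markov's inequality, $R^i_m(\rho)$ exceeds any $t>0$ with probability at most $e_m+e_m/t$. Thus $R^i_m(\rho)\to0$ in probability.

*Individual $j$.* By (i),

$$
R^j_m(p)=\frac{f\big(m(p+\hat p^j-1)\big)}{f\big(m|p-\hat p^j|\big)}.
$$

By (iv), these continuous functions converge uniformly near $\hat p^i$. Their limit is therefore continuous there, and its value at $\hat p^i$ is $R^*$. Since $\rho\to\hat p^i$ in probability, $R^j_m(\rho)\to R^*$ in probability.

*Conclusion.* Substituting the limits $0$ and $R^*$ in (2) gives $D_m(\rho)\to d(\pi^j)$ in probability. Interchanging the labels of the states and of the signals gives the limit $d(1-\pi^j)$ in state $B$. Averaging over the states proves Parts 2 and 3. In Part 3, take any positive $\epsilon$ below the four numbers $d(\pi^j),d(1-\pi^j)$, $j=1,2$.

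For Part 1, note that $R^i_m(\hat p^i)=f(m(2\hat p^i-1))/f(0)\to0$ and $R^j_m(\hat p^i)\to R^*$. Hence $D_m(\hat p^i)\to d(\pi^j)$. ■

Identity (3) explains why the two individuals play different roles. Each averages her own likelihood ratio against the density in its denominator, so its tail behavior drops out. There is no such cancellation when she averages the other individual's ratio.

### 2.4 The Role of the Tails

The proof of the main theorem is now complete. This subsection strengthens the theorem by showing that (iv) is automatic. Use the convention $t^\infty=0$ for $0\le t<1$.

**Proposition 1** *Let $f$ be a positive continuous density satisfying (i)–(iii). There is $\alpha\in[1,\infty]$ such that $f(mx)/f(my)\to(y/x)^\alpha$ uniformly on compact subsets of $\{x>y\ge0\}$. In particular, (iv) holds and $R^*=(\hat y/\hat x)^\alpha$.*

**Proof.** For rational $t\ge1$, put $H(t)=\tilde R(t,1)$. By (ii), $H$ is nonincreasing with values in $[0,1]$. Restricting $m$ to multiples of $k$ shows that $\tilde R(kx,ky)=\tilde R(x,y)$ for positive integers $k$, and hence for positive rationals $k$. Therefore $\tilde R(x,y)=H(x/y)$ for rational $x\ge y>0$, and

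$$
H(tu)=\tilde R(tu,u)\,\tilde R(u,1)=H(t)H(u).
$$

Write $H(2)=2^{-\alpha}$. Integrability and (ii) give $\sum_k2^kf(2^k)<\infty$, so the ratio test forces $\alpha\ge1$. For rational $t>1$ and integers $k,l$ with $2^l\le t^k<2^{l+1}$ and $k\ge 1$, we have $H(2)^{l+1}\le H(t)^k\le H(2)^l$. Taking $k$th roots and letting $k\to\infty$ gives $H(t)=t^{-\alpha}$.

Since $f$ is positive, continuous and eventually decreases to zero, every sufficiently large $u$ satisfies $f(v)\ge f(u)\ge f(w)$ whenever $0\le v\le u\le w$. Now let $(x_m,y_m)\to(x,y)$ within $\{x>y\ge0\}$. For rationals $x',y'$ with $y<y'<x'<x$,

$$
\limsup_m\frac{f(mx_m)}{f(my_m)}\le\tilde R(x',y')=(y'/x')^\alpha.
$$

If $y>0$, rationals $x''>x$ and $0<y''<y$ likewise bound the lower limit from below by $(y''/x'')^\alpha$. If $y=0$, use the lower bound zero. Letting the rationals approach $x$ and $y$ shows that the ratio tends to $(y/x)^\alpha$. Convergence along all such sequences to a continuous limit is uniform convergence on compact sets. ■

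**Corollary 1** *Theorem 2 holds without (iv). Its agreement case occurs if and only if $\hat p^1=\hat p^2$ or $f(2m)/f(m)\to0$.*

**Proof.** We have $(\hat y/\hat x)^\alpha=0$ exactly when $\hat y=0$ or $\alpha=\infty$. ■

This contains ACY's Corollary 1: when $\hat p^1\ne\hat p^2$, rapidly varying tails give agreement and regularly varying tails give disagreement.

**Remark 1** ACY list log-normal tails as regularly varying, but they are rapidly varying. If $f(x)\propto x^{-1}\exp\{-(\log x-\mu)^2/(2\sigma^2)\}$ for large $x$, then $f(2m)/f(m)$ is eventually a constant times $m^{-(\log2)/\sigma^2}$. Such tails therefore give agreement.

## 3 Generalizations

Let the state range over a finite set $\Theta$, with priors $\pi^i_\theta>0$, and let signals take $L\ge2$ values. In state $\theta$, individual $i$ has a positive continuous density $f^i_\theta$ on the simplex $\Delta$ of signal distributions. The limiting frequency vector $\rho$ has this same conditional density.

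Lemma 1 extends with a Dirichlet variable in place of $X_n$. Give it parameters $r^l_n+1$, where $r^l_n$ counts signal $l$. Its coordinates have means $(r^l_n+1)/(n+L)$ and variances at most $1/(n+L+1)$. Hence, whenever the frequencies converge to $\rho$, the posterior of $\theta$ converges to

$$
\phi^i_\theta(\rho)=\left(1+\sum_{\theta'\ne\theta}\frac{\pi^i_{\theta'}}{\pi^i_\theta}\,\frac{f^i_{\theta'}(\rho)}{f^i_\theta(\rho)}\right)^{-1}.
\tag{4}
$$

Now let the densities $f^i_{\theta,m}$ depend on $m$, and put $D_m(p)=\max_\theta|\phi^1_{\theta,m}(p)-\phi^2_{\theta,m}(p)|$. As before, $j$ denotes the individual other than $i$. The next theorem does not require the densities to be rescaled copies of one function.

**Theorem 3** *Suppose that the positive continuous densities $f^i_{\theta,m}$ satisfy, for each $i$:*

- **(a)** *The law with density $f^i_{\theta,m}$ converges weakly to a point mass at $\hat p^i_\theta$, and these points are distinct across $\theta$.*
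- **(b)** *For $\theta'\ne\theta$, the ratio $f^j_{\theta',m}(p)/f^j_{\theta,m}(p)$ has a limit $Q^i_{\theta\theta'}\in[0,\infty]$ as $m\to\infty$ and $p\to\hat p^i_\theta$ jointly, with $p=\hat p^i_\theta$ allowed.*

*Then, under $\Pr^i_m(\cdot\mid\theta)$, $D_m(\rho)$ converges in probability to*

$$
d^i_\theta=1-\left(1+\sum_{\theta'\ne\theta}\frac{\pi^j_{\theta'}}{\pi^j_\theta}\,Q^i_{\theta\theta'}\right)^{-1}.
$$

**Proof.** Let $U\subset\Delta$ be a closed neighborhood of $\hat p^i_\theta$ that contains no other $\hat p^i_{\theta'}$. By (a), $\Pr^i_m(\rho\in U\mid\theta)\to1$, and for $\theta'\ne\theta$,

$$
\mathbb E^i_m\left[\frac{f^i_{\theta',m}(\rho)}{f^i_{\theta,m}(\rho)}\,\mathbf 1_{\{\rho\in U\}}\,\Big|\,\theta\right]=\Pr\nolimits^i_m(\rho\in U\mid\theta')\longrightarrow0.
\tag{5}
$$

Markov's inequality and (4) give $\phi^i_{\theta,m}(\rho)\to1$ in probability. By (a), (b) and (4), $\phi^j_{\theta,m}(\rho)\to1-d^i_\theta$ in probability. In the maximum norm, a probability vector $\phi$ is at distance $1-\phi_\theta$ from the point mass at $\theta$. The triangle inequality completes the proof. ■

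To obtain ACY's Theorem 8, let $V=\{x\in\mathbb R^L:\sum_lx_l=0\}$, the hyperplane parallel to $\Delta$. Fix points $\hat p^i_\theta\in\Delta$, distinct across $\theta$ for each $i$.

**Corollary 2** *Let $f^i_{\theta,m}(p)\propto f(m(p-\hat p^i_\theta))$, where $f$ is positive, continuous and integrable on $V$ and vanishes at infinity. For each $i$ and $\theta'\ne\theta$, suppose that $f(mx)/f(my)$ converges uniformly near the pair*

$$
(x,y)=(\hat p^i_\theta-\hat p^j_{\theta'},\ \hat p^i_\theta-\hat p^j_\theta),
\tag{6}
$$

*and let $\tilde R^i_{\theta\theta'}$ be the limit at that pair. Infinite limits are allowed, with uniformity understood in a metric for $[0,\infty]$. Then, for each $i$:*

1. *$\phi^i_{\theta,m}(\hat p^i_\theta)-\phi^j_{\theta,m}(\hat p^i_\theta)\to0$ if and only if $\tilde R^i_{\theta\theta'}=0$ for all $\theta'\ne\theta$.*
2. *If all the $\tilde R^i_{\theta\theta'}$ vanish, then $\Pr^i_m(D_m(\rho)>\epsilon)\to0$ for every $\epsilon>0$.*
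3. *If for every $\theta$ some $\tilde R^i_{\theta\theta'}$ is nonzero, then $\Pr^i_m(D_m(\rho)>\epsilon)\to1$ for some $\epsilon>0$.*

**Proof.** A change of variables gives

$$
f^i_{\theta,m}(p)=\frac{m^{L-1}f(m(p-\hat p^i_\theta))}{I^i_\theta(m)},
\qquad I^i_\theta(m)=\int_{m(\Delta-\hat p^i_\theta)}f.
$$

The domains of integration increase with $m$ by convexity, so $I^i_\theta(m)$ increases to a finite positive limit. The mass farther than $\eta$ from $\hat p^i_\theta$ is at most $\int_{\{z\in V:|z|>m\eta\}}f\,/\,I^i_\theta(1)\to0$, which proves (a).

Uniform convergence of continuous functions gives (b), with $Q^i_{\theta\theta'}=\tilde R^i_{\theta\theta'}\lim_m I^j_\theta(m)/I^j_{\theta'}(m)$. Thus $d^i_\theta=0$ exactly when $\tilde R^i_{\theta\theta'}=0$ for every $\theta'\ne\theta$. Parts 2 and 3 follow from Theorem 3 by averaging over $\theta$.

For Part 1, $f(m(\hat p^i_\theta-\hat p^i_{\theta'}))/f(0)\to0$, so $\phi^i_{\theta,m}(\hat p^i_\theta)\to1$. By (b), $\phi^j_{\theta,m}(\hat p^i_\theta)\to1-d^i_\theta$. ■

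**Remark 2** ACY state their Theorem 8 for a density $f$ on $\mathbb R^L$. Only its restriction to $V$ enters the model, and their proof treats that restriction as a probability density. Corollary 2 makes the required integrability explicit. With integrability on $\mathbb R^L$ alone, Part 2 is false, as the Appendix shows. This issue does not affect Section 2.

## 4 Concluding Remarks

ACY's characterization rests on two facts. An individual whose beliefs concentrate on different frequencies in different states expects to learn the state, whatever the tails of those beliefs. She also expects the other individual to hold the posterior that his model assigns to her anticipated frequency, provided his likelihood ratios converge near it. The first fact is a change of measure and the second is a continuity statement. The shape of the tails enters only through his likelihood ratios at that frequency.

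## 5 Appendix: The Integrability Condition

This example shows that Part 2 of Corollary 2 can fail if $f$ is assumed integrable only on $\mathbb R^L$.

**The density.** Take $\Theta=\{A,B\}$, $L=3$, and an orthonormal basis $e,e'$ of $V$. Write $x\in\mathbb R^3$ as $te+w$ with $w\perp e$, and put $T=1+|t|$. Omitting the normalizing constant, define

$$
f(x)=\exp(-|x|^2)+T^{-1/4}\exp(-T^2|w|^4).
$$

This function is positive and continuous and vanishes at infinity. Integrating its second term over all $w\perp e$ gives a multiple of $T^{-5/4}$, so $f$ is integrable on $\mathbb R^3$. Integrating that term over $w\in\mathbb Re'$, or only over the part with $|w|\le1$, gives a quantity of exact order $T^{-3/4}$. Consequently,

$$
\int_{mE}f\asymp m^{1/4}
\tag{7}
$$

for every bounded measurable $E\subset V$ that contains a disc centered on the line $\mathbb Re$.

Off this line, $f(mx)\sim\exp(-m^2|x|^2)$ locally uniformly. At its nonzero points, $f(mx)\sim(m|x|)^{-1/4}$. Hence $\lim_mf(mx)/f(my)$ exists in $[0,\infty]$ for all $x,y$. Since $f(my)\ge\exp(-m^2|y|^2)$, the ratio tends to zero uniformly near every pair with $x\notin\mathbb Re$ and $|x|>|y|$.

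**The centers.** Write $[u,v]=(\tfrac13,\tfrac13,\tfrac13)+(ue+ve')/10$. This point is interior to $\Delta$ when $u^2+v^2\le16$. Set

$$
\hat p^1_A=[0,0],\qquad \hat p^2_A=[0,1],\qquad \hat p^1_B=\hat p^2_B=[2,2].
$$

Every pair (6) with $\theta'\ne\theta$ has $x\notin\mathbb Re$ and $|x|>|y|$, even if $j=i$ is allowed. All the relevant ratios thus converge uniformly to zero.

**The disagreement.** The point $[3,0]$ is strictly nearer to $\hat p^2_B$ than to $\hat p^2_A$. Choose a small closed disc $U\subset\Delta$ around it on which this remains true, and which misses the lines through these two centers in direction $e$.

By (7), all four normalizers $I^i_\theta(m)$ have order $m^{1/4}$, and $\Pr^1_m(\rho\in U\mid A)$ stays bounded away from zero. The asymptotics off the line give $\phi^2_{A,m}\to0$ uniformly on $U$, and also $\Pr^1_m(\rho\in U\mid B)\to0$. The identity in (5) and Markov's inequality then give

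$$
\Pr\nolimits^1_m\big(\rho\in U,\ \phi^1_{A,m}(\rho)<3/4\mid A\big)\longrightarrow0.
$$

Therefore $\liminf_m\Pr^1_m(D_m(\rho)>1/2)>0$, although every $\tilde R^i_{\theta\theta'}$ is zero. ■
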